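\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent{Proof.}\quad}
\newcommand{\fproof}{\hfill$\square$\bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{problem}[definition]{Problem}
\newtheorem{remark}[definition]{\it Remark}
\newtheorem{coro}[definition]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title{An isometry approach to the maximum principles for insider control with delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{MSC(2020):} 93E20; 34K50; 60H10; 91G10.

\paragraph{Keywords:} Maximum principle, stochastic delay equation, inside information,
conditional density, time-advanced BSDE, It\^o isometry, viability.

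\begin{abstract}
We give a short proof of the sufficient and the necessary maximum principle of Draouil and
{\O}ksendal for insider control of a delay equation with jumps. Both are read off from one
linear identity, which we prove by Fubini's theorem and the It\^o isometry. The proof uses
neither It\^o's formula nor localisation. We work with square-integrable coefficient and
adjoint processes, and show by an example that some integrability is indispensable. As in
the original paper, the sufficient principle assumes concavity, and the necessary one assumes
that the state and the performance can be differentiated along enough perturbations.
\vskip 0.2cm
We also recover the log-optimal insider portfolio in their delayed market, when the
information drift is square integrable, and the non-viability of this market for an insider
who knows $B(T)$. Here the coefficients are deterministic and bounded, the volatility is
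bounded away from zero, and the initial path does not vanish.
\end{abstract}

\section{Introduction}

In a controlled system with delay, the dynamics remember the past. If the controller is an
insider, the control also knows something about the future. Draouil and {\O}ksendal
\cite{DO} treat the two effects together. Their main result is a pair of maximum principles,
one sufficient and one necessary \cite[Theorems 4.2 and 5.1]{DO}, which combine the insider
method of \cite{DO1} with the time-advanced adjoint equations of \cite{PY,OSZ}.

In \cite{DO} each principle has its own proof. Each time, It\^o's product formula with jumps
is applied to the adjoint process and a variation of the state, and the resulting local
martingales are discarded by a stopping argument whose details are left out. It\^o's formula
is also the tool in the recent papers \cite{LW} on delay equations with jumps and \cite{YS} on
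insider control. The present proof differs in two respects:
\begin{itemize}
\item We never differentiate a product. The adjoint equation is used only in integrated
form, and it is paired separately with the drift part and the martingale part of an
\emph{arbitrary} square-integrable It\^o--L\'evy process. The first pairing is Fubini's theorem
and the second is the It\^o isometry. No local martingale arises, so there is nothing to stop
and no maximal inequality to apply.
\item This is done once (Lemma \ref{lem}). The sufficient principle is the case of a difference
of two states, and the necessary principle is the case of the derivative process.
\end{itemize}

Duality identities of this kind are not new. They go back to Bismut \cite{Bi}. The closest
statement that we know is that of Backhoff and Silva \cite[Proposition 3.1]{BS}, for Brownian
systems without delay, where it is derived from It\^o's formula and the
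Burkholder--Davis--Gundy inequality. Proving duality by exchanging integrals is familiar from
the theory of stochastic Volterra equations \cite{Y}, and the concavity step is Mangasarian's
\cite{M}. What we contribute is the resulting short and complete proof of the theorems of
\cite{DO}.

Here is the setting. Let $B$ be a Brownian motion and $\tilde N$ an independent compensated
Poisson random measure with L\'evy measure $\nu$, and let $\mathbb{F}=\{\F_t\}$ be their
augmented filtration. Fix $0<T<T_0$, a delay $\delta>0$ and an $\F_{T_0}$-measurable real random
variable $Z$. The insider's filtration $\mathbb{H}$ is the right-continuous version of
$\{\F_t\vee\sigma(Z)\}$. A control has the form $u(t,Z)$, where $u(\cdot,z)$ is
$\mathbb{F}$-progressive with values in a set $\mathbb{U}\subseteq\R$. The state satisfies
\begin{equation}\label{state}
\begin{cases}
dX(t)=b\,dt+\sigma\,dB(t)+\int_\R\gamma(\zeta)\,\tilde N(dt,d\zeta), & 0\le t\le T,\\
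X(t)=\xi(t), & -\delta\le t\le 0.
\end{cases}
\end{equation}
The path $\xi$ is deterministic. The coefficients $b,\sigma,\gamma$ may be random and
$\mathbb{F}$-progressive, and are evaluated at $(t,X(t),Y(t),u(t,Z),Z)$, with $Y(t)=X(t-\delta)$.

\begin{problem}\label{P1}
Maximise, over a given family of admissible controls,
\[
J(u)=\E\Big[\int_0^T f(t,X(t),u(t,Z),Z)\,dt+g(X(T),Z)\Big].
\]
\end{problem}

The integrability needed for the maximum principles is left implicit in \cite{DO}. We make it
explicit: the coefficient and adjoint processes are square integrable, and for the necessary
principle the performance may be differentiated under the integral signs, as is done in
\cite{DO}. Remark \ref{rem} shows how square integrability can be relaxed, and why it cannot
simply be dropped.

The plan is as follows:
\begin{itemize}
\item Sections 2 and 3 introduce the conditional density of $Z$ and the parametrised problem
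to which the maximum principles refer.
\item Section 4 contains the identity and the sufficient principle, and Section 5 the
necessary principle.
\item Section 6, which is independent of Sections 4 and 5, treats the portfolio and viability
results of \cite{DO}.
\end{itemize}

\section{The Donsker delta functional as a conditional density}

As in \cite{DO}, we suppose that $Z$ has a Donsker delta functional $\delta_Z(z)$, and that
\[
M(t,z):=\E[\delta_Z(z)\mid\F_t],\qquad 0\le t\le T,
\]
is square integrable. The defining relation $\int_\R h(z)\delta_Z(z)\,dz=h(Z)$, conditioned on
$\F_t$, says that $M(t,\cdot)$ is the density of $Z$ given $\F_t$. Thus
\begin{equation}\label{density}
\E[\varphi(Z)]=\int_\R\E[\varphi(z)M(t,z)]\,dz
\end{equation}
for every $\F_t\otimes\mathcal{B}(\R)$-measurable $\varphi$ such that $\varphi\geq0$ or
$\varphi(Z)$ is integrable. We take a jointly measurable version in which each $M(\cdot,z)$ is a
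nonnegative c\`adl\`ag martingale; see \cite{J}. The reader may regard this description of $M$
as the hypothesis on $Z$, since no white noise calculus is used in the proofs.

\section{Passing to a parametrised non-insider problem}

We collect the coefficients into one map $c=(b,\sigma,\gamma)$ with values in the Hilbert space
$\mathbb{K}=\R\times\R\times L^2(\nu)$, whose inner product is written $\langle\cdot,\cdot\rangle$.
Let $\mathbb{L}^2$ be the space of progressive $\mathbb{K}$-valued processes $w=(w_0,w_1,w_2)$ with
$\E\int_0^T|w|^2dt<\infty$. Processes that agree $dt\times\mathbf{P}$-a.e.\ are identified, and
predictable representatives are used in stochastic integrals. Put $Iw=0$ on $[-\delta,0]$, and
\[
Iw(t)=\int_0^t w_0(s)\,ds+\int_0^t w_1(s)\,dB(s)+\int_0^t\!\!\int_\R w_2(s,\zeta)\,\tilde N(ds,d\zeta),
\qquad 0\le t\le T.
\]
By the It\^o isometry, $\sup_t\E[Iw(t)^2]<\infty$.

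Following \cite{DO}, we understand the solution of \eqref{state} to be $X(t,Z)$, where
$X(\cdot,z)$ solves the $\mathbb{F}$-adapted equation
\begin{equation}\label{par}
X(t,z)=\xi(t\wedge0)+I\big[c(\cdot,X(\cdot,z),Y(\cdot,z),u(\cdot,z),z)\big](t).
\end{equation}
For jointly measurable versions and integrable payoffs, \eqref{density} gives
$J(u)=\int_\R j(u)(z)\,dz$, with
\begin{equation}\label{j}
j(u)(z)=\E\Big[\int_0^T M(t,z)f(t,X(t,z),u(t,z),z)\,dt+M(T,z)g(X(T,z),z)\Big].
\end{equation}
So an admissible control that maximises $j(\cdot)(z)$ for every $z$ solves Problem \ref{P1}. The
maximum principles of \cite{DO} concern the following problem.

\begin{problem}\label{P2}
For fixed $z$, maximise $j(u)(z)$ over the family $\mathcal{A}$ of admissible processes
$u(\cdot,z)$.
\end{problem}

In Sections 4 and 5 we fix $z$, drop it from the notation, and assume:
\begin{itemize}
\item[(S1)] The maps $c$ (with values in $\mathbb{K}$), $f$ and $g$ are $C^1$ in $(x,y,u)$.
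Subscripts $x,y,u$ denote partial derivatives.
\item[(S2)] Each $u\in\mathcal{A}$ has a state $X=X^u$ solving \eqref{par} with
$c(\cdot,X,Y,u)\in\mathbb{L}^2$, and the integrands in \eqref{j} are integrable.
\end{itemize}

\section{The sufficient maximum principle}

Fix $\hat u\in\mathcal{A}$, with state $\hat X$. A hat on a function indicates evaluation along
$(\hat X,\hat Y,\hat u)$. Write $\Lambda=(p,q,r)$ for the adjoint process of $\hat u$. With
$\Lambda$ inserted, the \emph{Hamiltonian} is
\begin{equation}\label{H}
H(t,x,y,u)=M(t)f(t,x,u)+\langle\Lambda(t),c(t,x,y,u)\rangle ,
\end{equation}
and the \emph{adjoint equation} is the time-advanced BSDE
\begin{equation}\label{adj}
dp(t)=-a(t)\,dt+dn(t),\qquad p(T)=M(T)g_x(\hat X(T)),
\end{equation}
where
\[
a(t)=\hat H_x(t)+\E\big[\hat H_y(t+\delta)\one_{\{t\le T-\delta\}}\,\big|\,\F_t\big],
\qquad n=I(0,q,r).
\]
As in \cite{DO}, the theorems take a solution of this equation as given. We require:
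\begin{itemize}
\item[(S3)] $\Lambda\in\mathbb{L}^2$ solves \eqref{adj}, $p(T)\in L^2(\mathbf{P})$, and
$\hat H_x,\hat H_y\in L^2(dt\times\mathbf{P})$.
\end{itemize}
This is the kind of solution supplied by the existence theorem of \cite{OSZ} quoted in
\cite{DO}, when $c_x,c_y$ are bounded and the data $M\hat f_x$ and $p(T)$ are square integrable.

\begin{lemma}\label{lem}
Assume (S3). For every $w\in\mathbb{L}^2$, the process $V=Iw$ satisfies
\begin{equation}\label{id}
\E\Big[p(T)V(T)+\int_0^T\big\{\hat H_x(t)V(t)+\hat H_y(t)V(t-\delta)\big\}dt\Big]
=\E\int_0^T\langle\Lambda(t),w(t)\rangle\,dt .
\end{equation}
\end{lemma}

\dproof
Every product below has two square-integrable factors. Since $V$ is adapted and vanishes on
$[-\delta,0]$, a shift of time by $\delta$ shows that the left side of \eqref{id} is
$\E[p(T)V(T)+\int_0^Ta(t)V(t)\,dt]$. Integrating \eqref{adj} gives
\[
R(t):=p(T)+\int_t^Ta(s)\,ds=p(t)+n(T)-n(t).
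\]
Write $V(t)=\int_0^tw_0(s)\,ds+m(t)$, where $m=I(0,w_1,w_2)$ is a martingale. By Fubini's theorem
and $\E[R(s)\mid\F_s]=p(s)$, the drift part contributes
\[
\E\int_0^Tw_0(s)R(s)\,ds=\E\int_0^Tw_0(s)p(s)\,ds .
\]
Since $\E[a(t)m(t)]=\E[a(t)m(T)]$, the martingale part contributes
\[
\E[R(0)m(T)]=\E[n(T)m(T)]=\E\int_0^T\Big\{q\,w_1+\int_\R r\,w_2\,d\nu\Big\}dt ,
\]
by the It\^o isometry. The two contributions add up to the right side of \eqref{id}.
\fproof

\begin{theorem}[Sufficient maximum principle]\label{suff}
Assume (S1)--(S3), and suppose that:
\begin{enumerate}
\item $g$ is concave in $x$;
\item for a.e.\ $(t,\omega)$, $H(t,\cdot)$ is concave on $\R^2\times\mathbb{U}$ (in particular,
$\mathbb{U}$ is convex);
\item for a.e.\ $(t,\omega)$, $\hat u(t)$ maximises $H(t,\hat X(t),\hat Y(t),\cdot)$ over
$\mathbb{U}$.
\end{enumerate}
Then $\hat u$ is optimal for Problem \ref{P2}.
\end{theorem}

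\dproof
Take $u\in\mathcal{A}$ with state $X$, and put $w=c(\cdot,X,Y,u)-\hat c$, so that
$V=Iw=X-\hat X$. Condition 3 gives $\hat H_u\,(u-\hat u)\le0$. Hence, by \eqref{H}, concavity
and $M(T)\ge0$,
\begin{align*}
M(t)\{f(t,X(t),u(t))-\hat f(t)\}&\le\hat H_x(t)V(t)+\hat H_y(t)V(t-\delta)-\langle\Lambda(t),w(t)\rangle,\\
M(T)\{g(X(T))-g(\hat X(T))\}&\le p(T)V(T).
\end{align*}
Integrate the first line over $[0,T]$, add the second, and take expectations. The left side is
$j(u)-j(\hat u)$, and the right side is $0$ by \eqref{id}.
\fproof

\begin{remark}\label{rem}\rm
(i) Square integrability of $w$ is used only to obtain \eqref{id}. Suppose instead that
$w\one_{[0,\tau_k]}\in\mathbb{L}^2$ for stopping times $\tau_k$ that a.s.\ equal $T$ for large $k$.
Lemma \ref{lem} then applies to $V(\cdot\wedge\tau_k)$. So both maximum principles hold under any
condition that allows $k\to\infty$ in these stopped identities. By dominated convergence, one
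such condition is $\E[\sup_tV(t)^2+\int_0^T|\langle\Lambda,w\rangle|\,dt]<\infty$.

(ii) Some condition is needed, as a standard doubling-type strategy shows. Let $dX=u\,dB$,
$\xi=0$, $\mathbb{U}=\R$, $f=0$, $g(x)=x$ and $Z=B(T_0)-B(T)$. Then $M$ is a positive constant,
$\Lambda=(M,0,0)$ and $H\equiv0$, so $\hat u=0$ satisfies conditions 1--3. The process
\[
L(t)=\sqrt{\frac{T}{T-t}}\,\exp\Big(-\frac{B(t)^2}{2(T-t)}\Big)
\]
solves $dL=-u\,dB$ with $u(t)=L(t)B(t)/(T-t)$. Almost surely, $L$ and $u$ tend to $0$ as
$t\uparrow T$. Thus $\int_0^Tu^2dt<\infty$ a.s., $X^u=1-L$, and $j(u)=M>0=j(\hat u)$.
\end{remark}

\section{The necessary maximum principle}

We now give up concavity. Let $\mathcal{D}$ be a family of bounded progressive processes $\beta$
such that $\hat u+\varepsilon\beta\in\mathcal{A}$ for $|\varepsilon|<1$. We assume:
\begin{itemize}
\item[(N1)] There is a progressive process $\rho>0$ such that
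$\rho\,\one_F\one_{[s,T]}\in\mathcal{D}$ for all $s\in[0,T]$ and $F\in\F_s$.
\item[(N2)] For $\beta\in\mathcal{D}$, the derivative
$\chi=\frac{d}{d\varepsilon}X^{\hat u+\varepsilon\beta}|_{\varepsilon=0}$ exists and solves the
linearised equation
\[
\chi=Iw,\qquad w=\hat c_x\chi+\hat c_y\chi(\cdot-\delta)+\hat c_u\beta\in\mathbb{L}^2 .
\]
Moreover, \eqref{j} may be differentiated under the integral signs, with integrable integrands:
\begin{equation}\label{dj}
\frac{d}{d\varepsilon}j(\hat u+\varepsilon\beta)\Big|_{\varepsilon=0}
=\E\Big[\int_0^TM\{\hat f_x\chi+\hat f_u\beta\}\,dt+p(T)\chi(T)\Big].
\end{equation}
\end{itemize}
The first two assumptions of \cite[Section 5]{DO} give (N1) for the directions considered there,
with $\rho=1\wedge\frac12\,\mathrm{dist}(\hat u,\partial\mathbb{U})$. Condition (N2) is the third
assumption, read in $\mathbb{L}^2$, together with the interchange made in \cite[(5.4)--(5.5)]{DO}.

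\begin{theorem}[Necessary maximum principle]\label{nec}
Under (S1)--(S3), (N1) and (N2), these two statements are equivalent:
\begin{enumerate}
\item $\frac{d}{d\varepsilon}j(\hat u+\varepsilon\beta)|_{\varepsilon=0}=0$ for every
$\beta\in\mathcal{D}$;
\item $\hat H_u(t)=0$ for a.e.\ $(t,\omega)$.
\end{enumerate}
\end{theorem}

\dproof
By \eqref{H},
\[
M\{\hat f_x\chi+\hat f_u\beta\}
=\hat H_u\beta+\hat H_x\chi+\hat H_y\chi(\cdot-\delta)-\langle\Lambda,w\rangle .
\]
In particular $\hat H_u\beta$ is integrable. Insert this into \eqref{dj} and use \eqref{id} with
$V=\chi$:
\[
\frac{d}{d\varepsilon}j(\hat u+\varepsilon\beta)\Big|_{\varepsilon=0}
=\E\int_0^T\hat H_u(t)\beta(t)\,dt .
\]
So 2 implies 1. Conversely, statement 1 with $\beta=\rho\,\one_F\one_{[s,T]}$ says that
$\int_0^t\rho\hat H_u\,ds$ is a martingale. A continuous martingale of finite variation is
constant, so $\rho\hat H_u=0$ a.e. Since $\rho>0$, statement 2 follows.
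\fproof

If $\hat H_u$ has continuous paths, as is assumed in the course of the proof in
\cite[(5.11)]{DO}, then statement 2 means that a.s.\ $\hat H_u(t)=0$ for all $t$.

\section{Optimal insider portfolio in a delayed market}

The wealth process of \cite[Section 7]{DO} satisfies, until it first hits zero,
\begin{equation}\label{wealth}
dX(t)=\pi(t)X(t-\delta)\{b(t)\,dt+\sigma(t)\,dB(t)\},\qquad X=\xi\ \text{ on }[-\delta,0].
\end{equation}
Here $b,\sigma,\xi$ are deterministic and bounded, and $\xi(0)=1$. We also assume that $1/\sigma$ is
bounded and that $\xi$ does not vanish, since the optimal portfolio involves division by both.
An $\mathbb{H}$-predictable $\pi$ is \emph{admissible} if
\[
v(t):=\pi(t)X(t-\delta)/X(t),
\]
taken to be $0$ once $X$ has hit zero, lies in $L^2(dt\times\mathbf{P})$. The aim is to maximise
$\E[\ln X(T)]$. In the variable $v$ there is no delay, and the classical argument of
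\cite{PK,AIS} applies. We give it in full.

Let $\psi(t,z)$ be a jointly measurable version of the $dB$-integrand in the martingale
representation of $M(\cdot,z)$, and put $\Phi(t)=\psi(t,Z)/M(t,Z)$, with $\Phi(t)=0$ if
$M(t,Z)=0$. By the Clark--Ocone formula \cite{DOP}, $\psi(t,z)=\E[D_t\delta_Z(z)\mid\F_t]$, where
$D_t$ is the Hida--Malliavin derivative. This only serves to identify $\Phi$ with the process of
the same name in \cite{DO}. As there, we suppose that
\begin{equation}\label{Phi}
\E\int_0^T\Phi(t)^2dt<\infty .
\end{equation}

Then $W=B-\int_0^\cdot\Phi\,dt$ is an $\mathbb{H}$-Brownian motion; this is Jacod's decomposition
\cite{J}. Indeed, a nonnegative martingale stays at zero once it gets there, so $\psi=0$ a.e.\ on
$\{M=0\}$. For $s<t$, $F\in\F_s$ and bounded Borel $h$, we use \eqref{density}, the isometry, and
\eqref{density} again:
\[
\E[\one_Fh(Z)(B(t)-B(s))]=\int_\R h(z)\,\E\Big[\one_F\int_s^t\psi(\tau,z)\,d\tau\Big]dz
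=\E\Big[\one_Fh(Z)\int_s^t\Phi(\tau)\,d\tau\Big].
\]
So $W$ is a continuous $\mathbb{H}$-martingale with quadratic variation $t$, and L\'evy's
characterisation applies. Integrals against $B$ are taken in this semimartingale sense.

Put $\lambda=\Phi+b/\sigma$. For admissible $\pi$, equation \eqref{wealth} reads
$dX=X\sigma v\,(\lambda\,dt+dW)$. Thus $X$ is a stochastic exponential and never vanishes on
$[0,T]$. Conversely, every $\mathbb{H}$-predictable $v\in L^2(dt\times\mathbf{P})$ arises in this
way: define $X$ as this exponential and set $\pi(t)=v(t)X(t)/X(t-\delta)$. Finally,
\[
\E[\ln X(T)]=\E\int_0^T\Big\{\sigma v\lambda-\frac12\sigma^2v^2\Big\}dt
=\frac12\,\E\int_0^T\lambda^2dt-\frac12\,\E\int_0^T(\sigma v-\lambda)^2dt .
\]
The maximum is attained at $v=\lambda/\sigma$, which is square integrable. We have proved
\cite[Theorem 7.2]{DO}:

\begin{theorem}\label{port}
Under the above assumptions on $b,\sigma,\xi$, and under \eqref{Phi}, the optimal portfolio is
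\[
\hat\pi(t)=\frac{\hat X(t)}{\hat X(t-\delta)}\Big(\frac{\Phi(t)}{\sigma(t)}+\frac{b(t)}{\sigma(t)^2}\Big),
\qquad 0\le t\le T,
\]
where $\hat X$ is the corresponding wealth. The optimal value is
$\frac12\E\int_0^T(\Phi+b/\sigma)^2dt$.
\end{theorem}

\subsection{Viability of the delayed market}

The market is \emph{viable} if $\E[\ln X(T)]$ is bounded above over the admissible portfolios.

\begin{coro}
Under the above assumptions on $b,\sigma,\xi$, the market \eqref{wealth} is not viable for the
inside information $Z=B(T)$, whatever the delay.
\end{coro}

\dproof
Fix $S<T$. For $t\le S$, $M(t,\cdot)$ is the normal density with mean $B(t)$ and variance $T-t$.
Hence $\Phi(t)=(B(T)-B(t))/(T-t)$, which has mean $0$ and variance $1/(T-t)$. Theorem \ref{port}
therefore applies with $(S,T)$ in place of $(T,T_0)$. Follow its portfolio up to time $S$, and take
$\pi=0$ afterwards. This is admissible, and
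\[
\E[\ln X(T)]=\frac12\ln\frac{T}{T-S}+\frac12\int_0^S\frac{b(t)^2}{\sigma(t)^2}\,dt
\longrightarrow\infty\qquad\text{as }S\uparrow T .
\]
\fproof

\begin{thebibliography}{99}

\bibitem{AIS} J. Amendinger, P. Imkeller and M. Schweizer: Additional logarithmic utility of an
insider. Stochastic Process. Appl. 75 (1998), 263--286.

\bibitem{BS} J. Backhoff and F. J. Silva: Some sensitivity results in stochastic optimal control:
A Lagrange multiplier point of view. arXiv:1404.0586.

\bibitem{Bi} J.-M. Bismut: Conjugate convex functions in optimal stochastic control.
J. Math. Anal. Appl. 44 (1973), 384--404.

\bibitem{DOP} G. Di Nunno, B. {\O}ksendal and F. Proske: Malliavin Calculus for L\'evy Processes
with Applications to Finance. Springer, 2009.

\bibitem{DO1} O. Draouil and B. {\O}ksendal: A Donsker delta functional approach to optimal insider
control and applications to finance. arXiv:1504.02581.

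\bibitem{DO} O. Draouil and B. {\O}ksendal: A white noise approach to optimal insider control of
systems with delay. arXiv:1610.07311, version of 1 June 2018.

\bibitem{J} J. Jacod: Grossissement initial, hypoth\`ese (H$'$) et th\'eor\`eme de Girsanov.
In: Lecture Notes in Math. 1118, Springer, 1985, 15--35.

\bibitem{LW} G. Liu and M. Wang: Maximum principle for stochastic delay evolution equations with
jumps. arXiv:2612.01344.

\bibitem{M} O. L. Mangasarian: Sufficient conditions for the optimal control of nonlinear systems.
SIAM J. Control 4 (1966), 139--152.

\bibitem{OSZ} B. {\O}ksendal, A. Sulem and T. Zhang: Optimal control of stochastic delay equations
and time-advanced backward stochastic differential equations. Adv. in Appl. Probab. 43 (2011),
572--596.

\bibitem{PY} S. Peng and Z. Yang: Anticipated backward stochastic differential equations.
Ann. Probab. 37 (2009), 877--902.

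\bibitem{PK} I. Pikovsky and I. Karatzas: Anticipative portfolio optimization.
Adv. in Appl. Probab. 28 (1996), 1095--1122.

\bibitem{YS} Y. Ye and J. Shi: Stochastic optimal control problem under inside information.
arXiv:2609.02164.

\bibitem{Y} J. Yong: Well-posedness and regularity of backward stochastic Volterra integral
equations. Probab. Theory Related Fields 142 (2008), 21--77.

\end{thebibliography}
\end{document}
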